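\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cadlag}{c\`adl\`ag}
\newcommand{\cint}{\boldsymbol{\cdot}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short proof of the survival theorem for a continuous-time market
with short-lived assets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Zhitlukhin's sufficient condition for the survival
of an investment strategy in a continuous-time market with short-lived assets
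and an investment rate common to all investors. In place of the logarithm of
relative wealth we use its powers with exponents tending to zero, which keeps
all the martingale integrands bounded. The proof needs neither of the two
technical assumptions of the original theorem, and it replaces relative
entropy with the squared Hellinger distance. For strategies that depend only
on time and the random outcome, the resulting condition is also necessary.
\end{abstract}

\section{Introduction}

This paper concerns the market model of Zhitlukhin \cite{Z21}, where the
payoffs of short-lived assets are shared among investors, continuously in
time, in proportion to their investments. A strategy is called
\emph{survival} if no behavior of the competitors can drive the market share
$r_t$ of its user arbitrarily close to zero. The main theorem of \cite{Z21}
exhibits a strategy $\hat\lambda$ and states that, under two technical
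assumptions, a strategy $\lambda$ is survival when the relative entropy of
$\hat\lambda$ with respect to $\lambda$ has a finite integral in a suitable
time scale. Our goal is to prove this theorem more simply.

The original proof shows that $\ln r_t$ plus the accumulated entropy is a
local submartingale. Most of its length is due to the logarithm being
unbounded. One has to write the wealth processes as stochastic exponents,
estimate a logarithmic function of the jumps from above and from below before
it can be compensated, and treat zero investment proportions separately. The
two technical assumptions have the same origin.

The key idea below is to work with the powers $r_t^\alpha$, $0<\alpha\le1$.
By the inequality of arithmetic and geometric means, there is one
non-decreasing process $A$ such that $r^\alpha+A$ is a local submartingale
for every $\alpha$. After stopping, $A$ is bounded. Then $\alpha=1$ gives the
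existence of the limit $r_\infty$, and $\alpha\to0$ gives
\[
\P(r_\infty>0)\ge 1-\E(A_\infty-A_t),
\]
where the right-hand side tends to 1 as $t\to\infty$. None of the steps
listed in the previous paragraph is needed, and the only martingale limit
theorem used is the convergence of bounded submartingales.

The process $A$ is the accumulated squared Hellinger distance between
$\lambda$ and $\hat\lambda$. It does not exceed the accumulated entropy, so
the argument proves more than the original theorem. In fact, for the
strategies considered in \cite{Z21} (predictable processes which do not react
to the competitors), survival is equivalent to $A_\infty<\infty$. We also
recover the theorems of \cite{Z21} on proximity and dominance of survival
strategies in a stronger form.

Sections~\ref{section-model} and~\ref{section-survival} recall the model and
the strategy $\hat\lambda$. Section~\ref{section-results} states the results
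and compares them with earlier work. The proofs are in
Section~\ref{section-proofs}.

\section{The market model}
\label{section-model}

\subsection{Notation}

We work on a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},\P)$
satisfying the usual conditions. For $x,y\in\R^N$ we write $xy$ for the
scalar product, $|x|$ for the $l_1$-norm and $\|x\|$ for the $l_2$-norm.
Powers, square roots and subtraction of a scalar act on vectors
coordinatewise. The superscripts $k,m,n$ are indices, while $\alpha$ is always
an exponent. On the simplex $\{x\in\R^N_+:|x|=1\}$ we use the Hellinger
distance
\[
\rho(x,y)=\|\sqrt x-\sqrt y\|,\qquad
\rho^2(x,y)=2-2\sum_n\sqrt{x^ny^n}\le2.
\]

By $f\cint L_t$ we denote the pathwise Lebesgue--Stieltjes integral
$\int_{(0,t]}f\,dL$, summed over the coordinates when both $f$ and $L$ are
vectors. For a \cadlag\ process $L$ of finite variation, $L_-$ is the process
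of left limits (with $L_{0-}=L_0$), $\Delta L=L-L_-$, and $L^c$ is $L$ minus
the sum of its jumps.

\subsection{The general model}

There are $M\ge2$ investors and $N\ge2$ assets. The exogenous data are two
adapted non-decreasing \cadlag\ processes starting from zero: the vector $X$
of cumulative payoffs of the assets, and the cumulative invested proportion
of wealth $V$, which is the same for all investors. It is assumed that
$\Delta V\le\gamma$ for a constant $\gamma<1$.

A \emph{strategy} is a predictable process with values in the simplex. Given
strategies $\lambda^1,\ldots,\lambda^M$ and non-random initial capitals
$Y_0^m>0$, the wealth processes are adapted \cadlag\ processes with $Y^m>0$,
$Y^m_->0$ and
\begin{equation}
dY^m_t=s^m_t\,dX_t-Y^m_{t-}\,dV_t,\qquad
s_t^{m,n}=\frac{\lambda_t^{m,n}Y^m_{t-}}{\sum_k\lambda_t^{k,n}Y^k_{t-}},
\label{wealth}
\end{equation}
where $0/0=1/M$. Thus $s^{m,n}\in[0,1]$ is the share of the payoff of asset
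$n$ that goes to investor $m$. These processes exist and are unique
\cite[Proposition~1]{Z21}; this fact serves only to make the model well
defined.

Let $W=\sum_mY^m$ be the total wealth and $r^m=Y^m/W$ the relative wealth of
investor $m$. Summation of \eqref{wealth} over $m$ gives
\begin{equation}
dW_t=d|X_t|-W_{t-}\,dV_t,
\label{total}
\end{equation}
so $W$ is determined by $X$, $V$ and $W_0$, regardless of the strategies.

\section{Survival strategies}
\label{section-survival}

\subsection{The notion of survival}

A strategy $\lambda$ is \emph{survival} if $\inf_{t\ge0}r^1_t>0$ a.s.\
whenever $\lambda^1=\lambda$, for all strategies of the other investors and
all initial capitals. Since $r^1$ and $r^1_-$ are strictly positive, it is
enough that $r_t^1$ has a strictly positive limit.

The processes $\hat\lambda$ and $H$ defined next depend on the initial
capitals through their sum $W_0$. We therefore fix an arbitrary $W_0>0$ and
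let the initial capitals range over its divisions among the investors. To
have $W_0$ vary as well, apply the results to each of its values.

\subsection{Construction of a survival strategy}

The following definitions are taken from \cite{Z21}. Let $\mu(dt,dx,dv)$ be
the jump measure of $(X,V)$, let $\nu$ be its compensator, and let $*$ denote
integration with respect to these measures \cite[\S\,II.1]{JS}. Choose a
predictable non-decreasing \cadlag\ process $G$ such that
\[
X^c=b\cint G,\qquad \nu(dt,dx,dv)=K_t(dx,dv)\,dG_t,
\]
where $b$ is a predictable $\R^N_+$-valued process and $K$ is a predictable
kernel on $\R^N_+\times[0,\gamma]$ which integrates $|x|\wedge1+v$. Put
\begin{equation}
a_t=\int\frac{x\,K_t(dx,dv)}{1-v+|x|/W_{t-}},\qquad
\hat\lambda=\frac{a+b}{|a+b|},\qquad
H=\frac{|a+b|}{W_-}\cint G,
\label{hat}
\end{equation}
with $\hat\lambda^n=1/N$ where $a+b=0$. These formulas will be used once, to
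see that $\hat\lambda\cint H$ is the compensator of $W^{-1}\cint X$.

\section{Main results}
\label{section-results}

\subsection{Statements}

With a strategy $\lambda$ we associate the processes
\[
h=\rho^2(\hat\lambda,\lambda),\qquad A=h\cint H.
\]

\begin{theorem}
\label{theorem-survival}
Let investor $m$ use a strategy $\lambda$, and let the other investors use
arbitrary strategies. Then, a.s.\ on the set $\{A_\infty<\infty\}$, the limit
$\lim_{t\to\infty}r^m_t$ exists and is strictly positive.
\end{theorem}

The main theorem of \cite{Z21} is an immediate consequence.

\begin{corollary}
\label{corollary}
Suppose a strategy $\lambda$ is such that
\begin{enumerate}[label=(\alph*),itemsep=0mm,topsep=1mm]
\item a.s., for all $t$ and $n$, $\hat\lambda^n_t>0$ implies $\lambda^n_t>0$;
\item $U\cint H_\infty<\infty$ a.s., where
$U=\sum_{n:\,\hat\lambda^n>0}\hat\lambda^n\ln(\hat\lambda^n/\lambda^n)$.
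\end{enumerate}
If investor $m$ uses $\lambda$, then $r^m_t$ converges a.s.\ to a strictly
positive limit, whatever the other strategies are. In particular, $\lambda$
is survival.
\end{corollary}

Theorem~1 of \cite{Z21} is this statement with one more assumption,
condition~(c), which requires $\E(U_\tau\Delta H_\tau\I(\tau<\infty))<\infty$
for the first passage times $\tau$ of $U\cint H$.

The next two results are not needed for Corollary~\ref{corollary}. The first
of them shows that the condition of Theorem~\ref{theorem-survival} is exact.

\begin{theorem}
\label{theorem-criterion}
A strategy $\lambda$ is survival if and only if $A_\infty<\infty$ a.s.
\end{theorem}

The second one involves the representative strategy of the competitors of
investor $m$, defined by
$\tilde\lambda=\sum_{k\ne m}r^k_-\lambda^k/(1-r^m_-)$.

\begin{theorem}
\label{theorem-dominate}
If investor $m$ uses a strategy $\lambda$, then $\lim_{t\to\infty}r^m_t=1$
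a.s.\ on the set
$\{A_\infty<\infty,\ \rho^2(\hat\lambda,\tilde\lambda)\cint H_\infty=\infty\}$.
\end{theorem}

Since $\|x-y\|\le2\rho(x,y)$ on the simplex, these results imply Theorems~2
and~3 of \cite{Z21}, which are stated for the Euclidean distance.

\begin{remark}
The criterion lies strictly between the sufficient condition and the
necessary condition of \cite{Z21}. Take $N=2$, $W_0=1$, $V_t=G_t=t$ and
$dX_t=(\epsilon_t,1-\epsilon_t)\,dt$ with a non-random
$\epsilon_t\in(0,1]$. Then $W=1$, $H_t=t$ and
$\hat\lambda=(\epsilon,1-\epsilon)$. For $\lambda=(0,1)$ we have
$\epsilon\le h\le2\epsilon$ and $\|\hat\lambda-\lambda\|^2=2\epsilon^2$. If
$\epsilon_t=(1+t)^{-2}$, then $\lambda$ is survival although it violates~(a)
at all times. If $\epsilon_t=(1+t)^{-1}$, then $\lambda$ is not survival
although $\|\hat\lambda-\lambda\|^2\cint H_\infty<\infty$.
\end{remark}

\subsection{Relation to other results in the literature}

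The study of survival in markets of this kind goes back to Blume and Easley
\cite{BE92}. The method of the logarithmic submartingale is due to Amir,
Evstigneev and Schenk-Hopp\'e \cite{AES13} in discrete time, and was carried
over to continuous time in \cite{Z21,Z22}. Two ingredients of our proof are
familiar from this line of work. In discrete time it is customary to express
market shares through relative payoffs, and \eqref{r} below is a
continuous-time form of that equation. Jensen's inequality is applied there
to the logarithm as we apply it to powers. We also follow \cite{Z21} in
deriving Theorems~\ref{theorem-criterion} and~\ref{theorem-dominate} from a
bound on the wealth-weighted strategy of the market.

Necessary and sufficient conditions for survival in a model with endogenous
prices were obtained by Zhitlukhin and Tokaeva \cite{ZT25}. The shortest
versions of the logarithmic argument known to us are those of Badulina,
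Shatilovich and Zhitlukhin \cite{BSZ} and of Shatilovich and Tokaeva
\cite{ST26}. They need no analogue of condition~(c), and lead to criteria in
terms of the Euclidean distance and relative entropy. However, they treat
prediction markets where wealth changes only at integer times, and they
assume that the expected payoffs or the investment proportions are bounded
away from zero. Hence they do not cover Corollary~\ref{corollary}.

Detecting the event that a limit vanishes by means of its moments of order
$\alpha\to0$ is a classical device in the theory of absolute continuity of
measures, where these moments are Hellinger integrals
\cite[Chapter~IV]{JS}. Theorem~\ref{theorem-criterion} is an analogue of the
criteria of Kakutani \cite{K48} and of Kabanov, Liptser and Shiryaev
\cite{KLS77}, and a connection between survival and absolute continuity is
known for complete markets \cite{S00,BE06}. We borrow the device but use no
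result of that theory. What we add is the observation that it applies
directly to relative wealth, with one correction $A$ for all exponents and
all competitors.

\section{Proofs}
\label{section-proofs}

We use the following basic properties of compensators \cite[\S\,I.3b]{JS}.
An adapted non-decreasing \cadlag\ process $L$ with $L_0=0$ and
$\Delta L\le1$ has a finite-valued compensator $L^p$, and $\Delta L^p\le1$.
For bounded predictable $f$, the process $f\cint L-f\cint L^p$ is a local
martingale.

\bigskip
\noindent
\textbf{Proof of Theorem~\ref{theorem-survival}.}
Write $r=r^m$, $s=s^m$, and put
\[
u=\frac{s}{r_-},\qquad \pi=\sum_k r^k_-\lambda^k,\qquad R=\frac1W\cint X.
\]
The vector $\pi$ belongs to the simplex, and by \eqref{wealth}
\begin{equation}
u^n\pi^n=\lambda^n\quad\text{for all }n
\label{u}
\end{equation}
(if $\pi^n=0$, both sides vanish). On a bounded time interval the paths of
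$W$ and $r$ are bounded away from zero, so $R$, $r$ and the powers of $r$
have finite variation there.

\medskip
\emph{Step 1: the equation for $r$.}
Integration by parts gives $dY^m=W\,dr+r_-\,dW$. When we substitute
\eqref{wealth} and \eqref{total}, the terms with $dV$ cancel, and
\begin{equation}
dr=(s-r_-)\,dR=r_-(u-1)\,dR.
\label{r}
\end{equation}
Since $W=(1-\Delta V)W_-+|\Delta X|$, we have $|\Delta R|\le1$ and
\[
R=\frac1{W_-}\cint X^c+\frac{x}{(1-v)W_-+|x|}*\mu.
\]
Replacing $\mu$ with $\nu$ and comparing with \eqref{hat}, we see that the
compensator of $R$ is $\hat\lambda\cint H$. In particular, $H$ is the
compensator of $|R|$, so it is finite and $\Delta H\le1$.

\medskip
\emph{Step 2: passing to powers.}
Fix $\alpha\in(0,1]$ and let
\[
f=r_-^\alpha(u^\alpha-1)=s^\alpha-r_-^\alpha.
\]
This process is predictable, with coordinates in $[-1,1]$. We claim that
$r^\alpha-f\cint R$ is non-decreasing. Indeed, by \eqref{r}, the continuous
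part of $d(r^\alpha)$ equals $\alpha r_-^\alpha(u-1)\,dR^c$, which is at
least $f\,dR^c$ because $\alpha(z-1)\ge z^\alpha-1$ for $z\ge0$. At a jump,
$r/r_-=1-|\Delta R|+u\Delta R$ is a convex combination of the numbers
$1,u^1,\ldots,u^N$. By concavity,
$(r/r_-)^\alpha\ge1-|\Delta R|+u^\alpha\Delta R$, that is,
$\Delta(r^\alpha)\ge f\Delta R$.

\medskip
\emph{Step 3: the drift.}
Let $q=\alpha\pi+(1-\alpha)\lambda$, so that $|q|=1$. By \eqref{u} and two
applications of the inequality of arithmetic and geometric means (with
$0^0=1$),
\[
(u^n)^\alpha q^n\ge(u^n\pi^n)^\alpha(\lambda^n)^{1-\alpha}=\lambda^n,
\qquad\text{hence}\qquad
\hat\lambda^n(u^n)^\alpha+q^n\ge2\sqrt{\hat\lambda^n\lambda^n}.
\]
Summing over $n$, we get $\hat\lambda u^\alpha+1\ge2-h$. Therefore
$\hat\lambda f\ge-r_-^\alpha h\ge-h$.

\medskip
\emph{Step 4: the limit.}
Write
\begin{equation}
r^\alpha+A=\bigl(f\cint R-(\hat\lambda f)\cint H\bigr)
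+\bigl(r^\alpha-f\cint R\bigr)+(\hat\lambda f+h)\cint H.
\label{decomposition}
\end{equation}
The first term is a local martingale by Step~1, and the other two are
non-decreasing by Steps~2 and~3. Fix $i\in\mathbb N$ and let
$\tau=\inf\{t:A_t\ge i\}$, with $\inf\emptyset=\infty$. As $\Delta A\le2$, we
have $A_\tau\le i+2$. Thus $r^\alpha+A$ stopped at $\tau$ is bounded, and it
is a submartingale (localize the first term and use bounded convergence).

The case $\alpha=1$ shows that $r_\tau=\lim_{t\to\infty}r_{t\wedge\tau}$
exists a.s. Then, for all $\alpha\in(0,1]$ and $t\ge0$, the submartingale
property gives
\[
\E r_\tau^\alpha\ge\E r_{t\wedge\tau}^\alpha-\E(A_\tau-A_{t\wedge\tau}).
\]
Let $\alpha\to0$. Since $r_{t\wedge\tau}>0$, bounded convergence yields
\[
\P(r_\tau>0)\ge1-\E(A_\tau-A_{t\wedge\tau}).
\]
Letting $t\to\infty$, we obtain $r_\tau>0$ a.s. This proves the theorem,
because $\tau=\infty$ on the set $\{A_\infty<i\}$ and $i$ is arbitrary.
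\qed

\bigskip
\noindent
\textbf{Proof of Corollary~\ref{corollary}.}
By (a) and the inequality $-\ln z\ge1-z$,
\[
U=-2\sum_{n:\,\hat\lambda^n>0}\hat\lambda^n
\ln\sqrt{\lambda^n/\hat\lambda^n}
\ge2-2\sum_n\sqrt{\hat\lambda^n\lambda^n}=h.
\]
So (b) gives $A_\infty<\infty$ a.s., and Theorem~\ref{theorem-survival}
applies. \qed

\bigskip
This completes the proof of the main theorem of \cite{Z21}. For the remaining
two theorems we look more closely at the case $\alpha=1$.

\begin{lemma}
\label{lemma}
Let investor $m$ use a strategy $\lambda$, and let
$\pi=\sum_kr^k_-\lambda^k$. Then $\rho^2(\lambda,\pi)\cint H_\infty<\infty$
a.s.\ on $\{A_\infty<\infty\}$.
\end{lemma}

\noindent
\textbf{Proof.}
We keep the above notation. For $\alpha=1$, the second term in
\eqref{decomposition} equals $r_0$, and the third one is $g\cint H$, where
$g=r_-(\hat\lambda u-1)+h\ge0$. Localization and monotone convergence give
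$\E(g\cint H_\tau)\le i+3$. Hence $g\cint H_\infty<\infty$ a.s.\ on
$\{A_\infty<\infty\}$. By \eqref{u},
\[
g\ge r_-(\hat\lambda u-1+h)
=r_-\sum_n\Bigl(\sqrt{\hat\lambda^nu^n}-\sqrt{\pi^n}\Bigr)^2.
\]
Using \eqref{u} again, together with $|\sqrt z-1|\le|z-1|$ for $z=u^n$, we
find
\[
\bigl|\sqrt{\lambda^n}-\sqrt{\pi^n}\bigr|
\le\bigl|\sqrt{\lambda^nu^n}-\sqrt{\pi^n}\bigr|
\le\Bigl|\sqrt{\hat\lambda^nu^n}-\sqrt{\pi^n}\Bigr|
+\sqrt{u^n}\,\Bigl|\sqrt{\hat\lambda^n}-\sqrt{\lambda^n}\Bigr|.
\]
Since $r_-u^n=s^n\le1$, it follows that $r_-\rho^2(\lambda,\pi)\le2g+2h$. It
remains to note that $\inf_tr_t>0$ a.s.\ on $\{A_\infty<\infty\}$ by
Theorem~\ref{theorem-survival}. \qed

\bigskip
We also need an elementary inequality. If $x,y$ are in the simplex,
$\theta\in[0,1]$ and $z=(1-\theta)x+\theta y$, then
\begin{equation}
\theta\rho(x,y)\le2\rho(x,z).
\label{mixture}
\end{equation}
It holds for each coordinate separately, since $|x^n-z^n|=\theta|x^n-y^n|$
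and $\sqrt{x^n}+\sqrt{z^n}\le2(\sqrt{x^n}+\sqrt{y^n})$.

\bigskip
\noindent
\textbf{Proof of Theorem~\ref{theorem-criterion}.}
Sufficiency follows from Theorem~\ref{theorem-survival}. Conversely, let
investor~1 use a survival strategy $\lambda$ while everyone else uses
$\hat\lambda$, so that $\pi=(1-r^1_-)\hat\lambda+r^1_-\lambda$.
Lemma~\ref{lemma}, applied to investor~2, gives
$\rho^2(\hat\lambda,\pi)\cint H_\infty<\infty$ a.s. By \eqref{mixture},
$((r^1_-)^2h)\cint H_\infty<\infty$. As $\inf_tr^1_t>0$, we conclude that
$A_\infty<\infty$ a.s. \qed

\bigskip
\noindent
\textbf{Proof of Theorem~\ref{theorem-dominate}.}
We argue a.s.\ on the set $\{A_\infty<\infty\}$, where $r=r^m$ has a limit
$r_\infty$. Since $\pi=r_-\lambda+(1-r_-)\tilde\lambda$, Lemma~\ref{lemma}
and \eqref{mixture} give
$((1-r_-)^2\rho^2(\lambda,\tilde\lambda))\cint H_\infty<\infty$. Suppose
$r_\infty<1$. Then $\rho^2(\lambda,\tilde\lambda)\cint H_\infty<\infty$,
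because $\rho$ is bounded and $H$ is finite at finite times. By the triangle
inequality,
$\rho^2(\hat\lambda,\tilde\lambda)\le2h+2\rho^2(\lambda,\tilde\lambda)$, so
$\rho^2(\hat\lambda,\tilde\lambda)\cint H_\infty<\infty$. Hence $r_\infty=1$
wherever the last integral is infinite. \qed

\end{document}
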